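\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\VCL}{VCL}
\DeclareMathOperator{\PL}{PL}
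\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\TV}{TV}

\title{\bfseries The Leading Constant of\\ Distribution-Dependent Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning curve shows how the expected error of a learner on one fixed distribution falls with the sample size $n$. Antos and Lugosi asked for the largest constant $\kappa$ such that every learner for a given class has error at least $\kappa/n$ infinitely often on some realizable distribution. Bousquet, Hanneke, Moran, Shafer and Tolstikhin placed $\kappa$ between $\VCL/100$ and $8\VCL$, where $\VCL$ is the Vapnik--Chervonenkis--Littlestone dimension, and asked for the optimal constants.

We prove that
\[
  \frac{\VCL}{2e}\le\kappa\le\VCL,
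\]
and that neither constant can be improved. The lower bound holds with a marginal distribution that depends only on the class.

It follows that $\VCL$ does not determine $\kappa$. We introduce a real-valued refinement, the Poisson--Littlestone dimension, and prove that it equals $\kappa$ for every class on a countable domain, and on any domain when the distributions are discrete. As applications, $\kappa$ is exactly $d$ for half-spaces in $\R^d$, and no class has $0<\kappa<1$.
\end{abstract}

\tableofcontents

\section{Introduction}

How much does each additional example help a learner whose data source stays fixed? Minimax theory does not answer this, because its adversary may select a new distribution for every sample size. \citet{AL98} proposed that the adversary commit to one distribution for all sample sizes. This leads to the \emph{strong minimax constant} of a class $\cH$,
\begin{equation}\label{eq:kappa}
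  \kappa(\cH)=\inf_A\ \sup_{\cD}\ \limsup_{n\to\infty}\ n\cdot\err_n(A,\cD).
\end{equation}
Here $A$ ranges over learners, $\cD$ ranges over realizable distributions, and $\err_n$ is the expected $0$-$1$ loss after $n$ examples.

\citet{BHMST23} identified the combinatorial parameter that governs the order of magnitude of $\kappa$. The finite-dimensional case of their main theorem is as follows.

\begin{theorem}[\citealp{BHMST23}]\label{thm:prior}
Let $\alpha=1/100$ and $\beta=8$, and let $d=\VCL(\cH)<\infty$.
\begin{itemize}
\item There is a marginal $\cD_\cX$ such that every learner $A$ has $\err_n(A,\cD)\ge\alpha d/n$ infinitely often, for some realizable $\cD$ with that marginal.
\item Some learner $A$ has $\err_n(A,\cD)\le\beta d/n+Ce^{-cn}$ for all realizable $\cD$ and all $n$, where $C,c>0$ depend on $\cD$.
\end{itemize}
\end{theorem}

The two bounds differ by a factor of $800$, and that paper leaves the following open.

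\begin{question}[Optimal Gap]\label{q:gap}
What are the optimal $\alpha$ and $\beta$ in Theorem~\ref{thm:prior}? To what extent can the gap between the upper and lower bounds be closed?
\end{question}

We find that the optimal gap for the VCL dimension is $2e\approx5.44$. This remaining factor reflects real differences between classes of equal dimension. On countable domains, a finer dimension removes it.

\subsection{Main Results}

\begin{enumerate}
\item \textbf{Optimal constants.} Theorem~\ref{thm:prior} holds for every $\alpha<1/(2e)$ and every $\beta>1$. It fails if $\alpha>1/(2e)$ or $\beta<1$. See Theorem~\ref{thm:constants} and Corollary~\ref{cor:optimal}.

\item \textbf{An exact characterization.} We define the Poisson--Littlestone dimension $\PL(\cH)$, using infinite trees that carry a prediction game at each node. On countable domains, $\kappa(\cH)=\PL(\cH)$. The same identity holds on any domain if the distributions in \eqref{eq:kappa} are required to be discrete. See Theorem~\ref{thm:exact}.

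\item \textbf{Exact constants for standard classes.} Over all realizable distributions, $\kappa=d$ for half-spaces in $\R^d$, and $\kappa=2d$ for boxes in $\R^d$ and for unions of $d$ intervals. See Theorem~\ref{thm:examples}.

\item \textbf{A jump from $0$ to $1$.} Every class that shatters an infinite Littlestone tree has $\kappa\ge1$. In particular, $\kappa=1$ whenever $\VCL=1$. See Theorem~\ref{thm:examples}.
\end{enumerate}

For general distributions on an uncountable domain we prove $\PL\le\kappa\le\VCL$. We do not know whether the first inequality is always an equality there.

\subsection{Benefits of the New Characterization}

\begin{itemize}
\item \textbf{No overhead in the upper bound.} A class of VCL dimension $d$ can have infinite VC dimension. It is nevertheless learnable with the leading term $d/n$ that the one-inclusion algorithm guarantees for VC dimension $d$. On countable domains the bound is $d/(n+1)+Ce^{-cn}$.

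\item \textbf{A limit on the value of unlabeled data.} When $\VCL$ is finite, giving the learner the marginal distribution reduces the strong minimax constant by a factor of at most $2e$. When $\VCL$ is infinite, one marginal supports lower bounds of $c/n$ for every $c$.

\item \textbf{A reduction to uniform learning.} For discrete distributions, our learner splits the closure of $\cH$ into layers and finds a suitable layer with exponentially small failure probability. Guarantees for the layers then pass to $\cH$ with the same leading constant.
\end{itemize}

\subsection{Related Works}

\paragraph{Universal Learning.}
\citet{Sch97} separated exponential from linear learning curves for concept chains, and \citet{BHMHY21} classified the possible rates for general classes. The closest work to ours is \citet{BHMST23}. Fine-grained rates have since been studied, up to constant factors, for empirical risk minimization \citep{HX24} and for marginal-nonuniform learning \citep{DHS26}. \citet{HM26} classify the agnostic rates. We know of no earlier improvement of the constants in Theorem~\ref{thm:prior}.

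\paragraph{No Free Lunch.}
Both of our constants have counterparts in minimax theory, where the hard distribution changes with $n$. For VC dimension $d$, \citet{HLW94} achieve error $d/(n+1)$, and \citet{LLS01} show that this is asymptotically optimal for some classes. The classical lower bound for all classes is asymptotic to $(d-1)/(2en)$; see \citet[Chapter~14]{DGL96}.

\paragraph{Strong Minimax.}
\citet{AL98} proved strong lower bounds of $(1-\varepsilon)d/(2n)$ for half-spaces and other $d$-parameter families. We use their idea of embedding $d$ independent threshold problems in the class. Letting the marginal depend on the learner gives the constant $d$.

\paragraph{Techniques.}
Pattern avoidance functions, and their use with the one-inclusion algorithm, are due to \citet{BHMHY21}. The idea of spreading one marginal over all branches, so that earlier labels reveal nothing about later ones, is due to \citet{BHMST23}. Our layers come from a Cantor--Bendixson derivation. They are related to the scattered chains of \citet{Sch97}, the ordinal dimensions of \citet{BHMHY21}, and the countable unions of VC classes of \citet{BI94}. Poissonization is a standard statistical device. The use of Ramsey's theorem to make an algorithm order-invariant follows \citet{MSM85} and \citet{ALMM19}.

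\section{Preliminaries}

\begin{notation}
Let $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. The domain $\cX$ and the class $\cH\subseteq\{0,1\}^\cX$ are nonempty, and $\cZ=\cX\times\{0,1\}$. For a class $V$ and a finite set $\sigma\subseteq\cZ$, let
\[
  V_\sigma=\{h\in V: h(x)=y\text{ for all }(x,y)\in\sigma\}.
\]
If $V_\sigma\neq\varnothing$, then $\sigma$ is \emph{consistent} with $V$, and $V_\sigma$ is a \emph{version space} of $V$. We regard samples and labelings of finite sets as subsets of $\cZ$ when convenient. The closure of $\cH$ in the compact product space $\{0,1\}^\cX$ is $\overline\cH$. The same finite sets are consistent with $\cH$ and with $\overline\cH$.
\end{notation}

\subsection{Traditional Learning Theory}

\begin{definition}
A \emph{learner} is a map $A:\cZ^*\times\cX\to[0,1]$, where $A(S,x)$ is the probability of predicting $1$ at $x$ given the sample $S$. Its expected loss is
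\[
  \err_n(A,\cD)=\E_{S\sim\cD^n,\,(X,Y)\sim\cD}\,|A(S,X)-Y|.
\]
A distribution $\cD$ on $\cZ$ is \emph{realizable} by $\cH$ if $\inf_{h\in\cH}\Pr_\cD[h(X)\ne Y]=0$. It is \emph{discrete} if it is concentrated on a countable set, in which case $\supp\cD$ denotes its set of atoms.
\end{definition}

A discrete $\cD$ is realizable if and only if every finite subset of $\supp\cD$ is consistent with $\cH$. Indeed, finite subsets carry mass arbitrarily close to $1$, and a hypothesis whose loss is below the mass of an atom is correct on that atom.

\begin{remark}[Measurability]
When non-discrete distributions are allowed, we make the assumptions of \citet{BHMHY21,BHMST23}. The domain is Polish, $\cH=\{h(\theta,\cdot)\}$ for a Borel map $h$ with $\theta$ ranging over a Polish space, and learners are universally measurable. On a countable domain this excludes no class, since $\cH$ can be replaced by $\overline\cH$. Statements about discrete distributions, which include all our lower bounds, need no such assumptions.
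\end{remark}

\begin{theorem}[\citealp{HLW94}]\label{thm:hlw}
Suppose $F\subseteq\{0,1\}^m$ shatters no $d+1$ coordinates. There is a rule that guesses $v_i$ from $i$ and $(v_j)_{j\neq i}$ and that, for each $v\in F$, is wrong for at most $d$ indices $i$.
\end{theorem}

\subsection{The VCL Dimension}

\begin{definition}[\citealp{BHMST23}]
An \emph{infinite $d$-VCL tree} assigns a tuple $\bx_u\in\cX^d$ to each finite string $u$ over the alphabet $\{0,1\}^d$. For $u=(\by_1,\dots,\by_t)$, let $\sigma_u\subseteq\cZ$ be obtained by labeling $\bx_{(\by_1,\dots,\by_{s-1})}$ with $\by_s$ for each $s\in[t]$. The class $\cH$ \emph{shatters} the tree if every $\sigma_u$ is consistent with $\cH$. The dimension $\VCL(\cH)$ is the supremum of the $d\ge1$ for which $\cH$ shatters such a tree, or $0$ if there is none.
\end{definition}

A $1$-VCL tree is also called a Littlestone tree. Discarding coordinates shows that $\cH$ shatters an infinite $k$-VCL tree for every integer $1\le k\le\VCL(\cH)$. Also, $\VCL(\cH)\le\VC(\cH)$.

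\subsection{Learning Rates}

\begin{definition}
The constant $\kappa(\cH)$ is defined by \eqref{eq:kappa}. The constant $\kappa_{\rm disc}(\cH)$ is defined in the same way, using discrete realizable distributions and arbitrary learners.
\end{definition}

Thus $\kappa_{\rm disc}\le\kappa$, with equality on countable domains. If $r<\kappa(\cH)$, every learner has $\err_n\ge r/n$ infinitely often on some realizable distribution. If $r>\kappa(\cH)$, some learner has $\err_n\le r/n$ for all large $n$ on each realizable $\cD$. That learner has $\err_n\le r/n+Ce^{-n}$ for all $n$, with $C$ depending on $\cD$. So $\kappa$ is the threshold for both kinds of bound in Theorem~\ref{thm:prior}.

\subsection{The Poisson--Littlestone Dimension}

The following game models the part of a distribution that has mass of order $1/n$.

\begin{definition}
An \emph{intensity} is a finitely supported function $\mu:\cZ\to[0,\infty)$, with total mass $|\mu|$. We write $N\sim\Poi(\mu)$ for the random multiset whose multiplicities $N(z)$ are independent Poisson variables with means $\mu(z)$. A \emph{predictor} $a$ assigns a number $a(N,x)\in[0,1]$ to each finite multiset $N$ on $\cZ$ and each $x\in\cX$. Its risk is
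\[
  R(a,\mu)=\sum_{(x,y)\in\supp\mu}\mu(x,y)\,\E_{N\sim\Poi(\mu)}|a(N,x)-y|.
\]
The \emph{value} of a nonempty set $M$ of intensities is $\val(M)=\inf_a\sup_{\mu\in M}R(a,\mu)$. For a class $V$, we write $\val(V)$ for the value of the set of all intensities whose support is consistent with $V$.
\end{definition}

\begin{definition}
An \emph{infinite $r$-Poisson tree} is a tree whose nodes are finite sequences of intensities, rooted at the empty sequence. Each node $u$ has a finite nonempty set $M_u$ of intensities with $\val(M_u)\ge r$, and its children are the sequences $(u,\mu)$ for $\mu\in M_u$. Let $\sigma_u$ be the union of the supports of the entries of $u$. The class $\cH$ \emph{shatters} the tree if every $\sigma_u$ is consistent with $\cH$. The \emph{Poisson--Littlestone dimension} is
\[
  \PL(\cH)=\sup\{r\ge0:\cH\text{ shatters an infinite $r$-Poisson tree}\}.
\]
\end{definition}

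For example, consider the $2^d$ labelings of $d$ points, with unit mass on each labeled point. Each point is unseen with probability $1/e$, and under a uniformly random labeling the loss on an unseen point is $1/2$. So a shattered $d$-VCL tree gives a shattered $\frac d{2e}$-Poisson tree. Looking at the root also shows that $\PL(\cH)\le\val(\cH)$.

\subsection{Gale--Stewart Games}

Suppose two players alternate moves forever. The first chooses from a Polish space and the second from a finite set. The second player's winning set is \emph{finitely decidable} if each of its members has a finite prefix all of whose extensions are winning.

\begin{theorem}[{\citealp[Theorem~B.1]{BHMHY21}}]\label{thm:gs}
If the second player's winning set is finitely decidable and coanalytic, and the first player has no winning strategy, then the second player has a universally measurable winning strategy.
\end{theorem}

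\section{Technical Overview}

We first state the improved form of Theorem~\ref{thm:prior}. The paragraphs marked ``Proof idea'' are summaries; full proofs occupy Sections~\ref{sec:constants}--\ref{sec:examples}.

\begin{theorem}\label{thm:constants}
Let $d=\VCL(\cH)\ge1$.
\begin{enumerate}
\item If $d<\infty$, there is a learner $A$ such that for every realizable $\cD$ and all $n\ge n_0(\cD)$,
\[
  \err_n(A,\cD)\le\frac{d}{n-(d+1)\lceil\ln n\rceil^2}.
\]
\item There is a discrete distribution $\cD_\cX$ on $\cX$ with the following property. For every learner $A$ and every integer $1\le k\le d$, some realizable $\cD$ with marginal $\cD_\cX$ satisfies
\[
  \limsup_{n\to\infty}\,n\cdot\err_n(A,\cD)\ge\frac k{2e}.
\]
\end{enumerate}
In particular, $d/(2e)\le\kappa(\cH)\le d$.
\end{theorem}

When $\VCL(\cH)=0$, an exponential rate is achievable \citep{BHMHY21}, so $\kappa(\cH)=0$.

\begin{proof}[Proof idea]
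The earlier learners build many pattern avoidance functions, train a classifier from each, and take a majority vote of the classifiers. That vote costs a constant factor. We vote on the forbidden patterns themselves and then train a single classifier. For the lower bound, we place shattered sets at widely separated scales and choose their labels one scale at a time.
\end{proof}

\begin{theorem}\label{thm:exact}
For every domain and every class, $\kappa_{\rm disc}(\cH)=\PL(\cH)$. More precisely, the following hold, with $C,c>0$ depending on $\cD$.
\begin{enumerate}
\item For every $r>\PL(\cH)$, some learner has $\err_n(A,\cD)\le r/n+Ce^{-cn}$ for all discrete realizable $\cD$ and all $n$.
\item If $d=\VCL(\cH)<\infty$, some learner has $\err_n(A,\cD)\le d/(n+1)+Ce^{-cn}$ for all discrete realizable $\cD$ and all $n$.
\item If $\cH$ shatters an infinite $r$-Poisson tree, every learner has $\limsup_n n\cdot\err_n(A,\cD)\ge r$ for some discrete realizable $\cD$.
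\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
We repeatedly remove version spaces of small value from $\overline\cH$. If the process gets stuck, what remains shatters a Poisson tree. Otherwise, compactness shows that every sample has a \emph{last} layer consistent with it. The index of this layer is an ordinal that cannot increase as the sample grows, so it stabilizes. For the lower bound, we walk down the tree and insert one game into the distribution at each scale.
\end{proof}

\begin{theorem}\label{thm:examples}
Let $d\in\N$.
\begin{enumerate}
\item Closed half-spaces in $\R^d$ have $\VCL=\kappa=d$.
\item Closed axis-parallel boxes in $\R^d$, and unions of $d$ closed intervals in $\R$, have $\kappa=2d$.
\item Every class with $\VCL\ge1$ has $\kappa\ge\PL\ge1$.
\item There is a class $\cT_d$ on a countable domain with $\VCL(\cT_d)=d$ and $\kappa(\cT_d)\le\frac d{2e}+1$.
\end{enumerate}
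\end{theorem}

\begin{proof}[Proof idea]
By Ramsey's theorem, long chains of thresholds have value approaching $1$. Independent chains add their values. The class $\cT_d$ consists only of the branches of one $d$-VCL tree, and an explicit predictor bounds its value.
\end{proof}

\begin{corollary}\label{cor:optimal}
Theorem~\ref{thm:prior} holds for all $\alpha<1/(2e)$ and $\beta>1$. It is false if $\alpha>1/(2e)$, even when the marginal may depend on the learner. It is also false if $\beta<1$.
\end{corollary}

\begin{proof}
The case $d=0$ does not involve $\alpha$ or $\beta$, and Theorem~\ref{thm:constants} gives the first assertion for $d\ge1$. If $\alpha>1/(2e)$, then $\alpha d>\kappa(\cT_d)$ for large $d$. If $\beta<1$, then $\beta d$ is below the constant for half-spaces in $\R^d$.
\end{proof}

\section{Proof of the Optimal Bounds}\label{sec:constants}

\subsection{Upper Bound}

\begin{claim}\label{clm:loo}
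Suppose each $\bx\in\cX^{m+1}$ is assigned a set $F(\bx)\subseteq\{0,1\}^{m+1}$ that shatters no $d+1$ coordinates. Then there is a learner with $\err_m\le d/(m+1)$ for every $\cD$ under which
\[
  (Y_1,\dots,Y_{m+1})\in F(X_1,\dots,X_{m+1})\quad\text{almost surely,}
\]
where the $(X_i,Y_i)$ are independent draws from $\cD$.
\end{claim}

\begin{proof}
Insert the test point into the training sequence at a uniformly random position $i\in[m+1]$, obtaining $\bx$. Guess its label by the rule of Theorem~\ref{thm:hlw} for $F(\bx)$. The combined labeled sequence has law $\cD^{m+1}$ and is independent of $i$. Almost surely, at most $d$ values of $i$ lead to a mistake.
\end{proof}

In the rest of this subsection, $1\le d=\VCL(\cH)<\infty$ and $k=d+1$.

\begin{definition}
A function $g:\cX^k\to\{0,1\}^k$ is \emph{valid} for $\cD$ if $k$ independent draws from $\cD$ almost surely satisfy $g(X_1,\dots,X_k)\ne(Y_1,\dots,Y_k)$.
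\end{definition}

The next lemma is from \citet{BHMHY21,BHMST23}. We include the argument in the form we need.

\begin{lemma}\label{lem:patterns}
There are universally measurable maps $(T,\bx)\mapsto g_T(\bx)$ from $\cZ^{kt}\times\cX^k$ to $\{0,1\}^k$, for $t\in\N$, such that every realizable $\cD$ satisfies
\[
  q_t:=\Pr_{T\sim\cD^{kt}}[g_T\text{ is not valid for }\cD]\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Consider the game in which the first player presents tuples in $\cX^k$ and the second labels them. The second player wins once the labeled tuples are inconsistent with $\cH$. This winning set is finitely decidable. It is coanalytic, because the consistent plays of each finite length form the projection of a Borel set. A winning strategy for the first player would be a shattered infinite $k$-VCL tree, and none exists. Theorem~\ref{thm:gs} therefore gives the second player a universally measurable winning strategy.

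Read the data in blocks $(\bx,\by)$ of $k$ examples, keeping a position of the game that is initially empty. Whenever the strategy's reply to $\bx$ equals $\by$, append $(\bx,\by)$ to the position. Let $g_T$ be the strategy's reply function at the position reached after reading $T$. It is universally measurable, being built from finitely many evaluations of the strategy.

A sample of size $m$ is inconsistent with $\cH$ with probability at most $m\inf_h\Pr[h(X)\ne Y]=0$. Since the strategy wins, the position almost surely changes only finitely often along an infinite sample. If the function obtained after $t$ blocks is not valid, a later block almost surely changes the position. So $q_t$ is at most the probability of a change after block $t$, which tends to $0$.
\end{proof}

\begin{claim}\label{clm:plurality}
Given $g_1,\dots,g_t$, let $g(\bx)$ be the most frequent of $g_1(\bx),\dots,g_t(\bx)$, with ties broken lexicographically. If fewer than $2^{-k}t$ of the $g_i$ are invalid, then $g$ is valid.
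\end{claim}

\begin{proof}
The value $g(\bx)$ occurs at least $2^{-k}t$ times, so it equals $g_i(\bx)$ for some valid $g_i$. The event that $g$ outputs the true labels is therefore contained in a finite union of null events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}, Item 1]
Let $t=\lceil\ln n\rceil$ and $m=n-kt^2$. For the finitely many $n$ with $t<1$ or $m<1$, the learner predicts $0$. Otherwise it proceeds as follows.
\begin{enumerate}
\item Split the first $kt^2$ examples into batches $T_1,\dots,T_t$ of size $kt$.
\item Let $g$ be the plurality vote of $g_{T_1},\dots,g_{T_t}$.
\item Run the learner of Claim~\ref{clm:loo} on the other $m$ examples, with
\[
  F(\bx)=\bigl\{v:(v_{i_1},\dots,v_{i_k})\ne g(x_{i_1},\dots,x_{i_k})\text{ for all }i_1<\dots<i_k\bigr\}.
\]
\end{enumerate}
The set $F(\bx)$ shatters no $k$ coordinates. The prediction is determined by the training labels and finitely many evaluations of the maps in Lemma~\ref{lem:patterns}, so the learner is universally measurable.

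Condition on the batches. If $g$ is valid, Claim~\ref{clm:loo} bounds the expected loss by $d/(m+1)$. By Claim~\ref{clm:plurality}, independence of the batches, and a union bound over subsets of $[t]$,
\[
  \Pr[g\text{ is not valid}]\le2^t\,q_t^{\,2^{-k}t}=\bigl(2q_t^{\,2^{-k}}\bigr)^t.
\]
Since $q_t\to0$, this is at most $e^{-3t}\le n^{-3}$ for all large $n$. For those $n$,
\[
  \err_n(A,\cD)\le\frac d{m+1}+\frac1{n^3}\le\frac dm.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

\subsubsection{Ingredients}

The following dichotomy is used both here and in Section~\ref{sec:exact}.

\begin{definition}
A \emph{layering} of $\cH$ consists of nonempty classes $F_\xi$, indexed by ordinals and called \emph{layers}, together with an index $\rho(\sigma)$ for each finite $\sigma$ consistent with $\cH$, such that
\begin{enumerate}
\item $\sigma$ is consistent with $F_{\rho(\sigma)}$, and
\item $\sigma\subseteq\sigma'$ implies $\rho(\sigma')\le\rho(\sigma)$.
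\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:dichotomy}
Let $P$ be any property of classes. At least one of the following holds.
\begin{enumerate}
\item[(a)] There is a nonempty $K\subseteq\overline\cH$ none of whose version spaces has $P$.
\item[(b)] $\cH$ has a layering in which every layer has $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose (a) fails. Define closed sets $K_\xi$ by transfinite recursion, starting from $K_0=\overline\cH$. If $K_\xi\ne\varnothing$, choose a version space $F_\xi$ of $K_\xi$ that has $P$, and put $K_{\xi+1}=K_\xi\setminus F_\xi$. This set is closed because $F_\xi$ is relatively open. At limit ordinals take intersections. The sets strictly decrease, so they reach $\varnothing$.

Let $\sigma$ be consistent with $\cH$, and let $\eta$ be the least ordinal with $(K_\eta)_\sigma=\varnothing$. Then $\eta\ne0$. Moreover, $\eta$ is not a limit ordinal, since a decreasing family of nonempty compact sets has nonempty intersection. Write $\eta=\xi+1$ and set $\rho(\sigma)=\xi$. We have $\varnothing\ne(K_\xi)_\sigma\subseteq F_\xi$, which gives the first requirement. Enlarging $\sigma$ cannot increase $\eta$, which gives the second.
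\end{proof}

\begin{lemma}\label{lem:vcl-structure}
Let $k\in\N$. If $\VCL(\cH)<k$, then $\cH$ has a layering whose layers have VC dimension less than $k$. If $\VCL(\cH)\ge k$, there is a nonempty $K\subseteq\overline\cH$ each of whose version spaces shatters some $k$ points.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:dichotomy} to the property $\VC<k$. It suffices to show that (a) implies $\VCL(\cH)\ge k$ and that (b) implies $\VCL(\cH)<k$.

Under (a), build a tree recursively by letting $\bx_u$ be a $k$-tuple shattered by $K_{\sigma_u}$. Every $\sigma_u$ is then consistent with $K$, hence with $\cH$.

Under (b), suppose $\cH$ shatters an infinite $k$-VCL tree. Choose a node $u$ that minimizes $\xi=\rho(\sigma_u)$. By monotonicity, each child of $u$ also has index $\xi$. Thus $F_\xi$ realizes all $2^k$ labelings of $\bx_u$, a contradiction.
\end{proof}

\subsubsection{Proof of Lower Bound}

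\begin{proof}[Proof of Theorem~\ref{thm:constants}, Item 2]
For each integer $1\le k\le d$, let $K^k$ be the class given by the second part of Lemma~\ref{lem:vcl-structure}.

\emph{The marginal.} We build finite sets $W_0\subset W_1\subset\cdots$ using a first-in-first-out queue. Start with $W_0=\{x_0\}$ for any $x_0\in\cX$. Whenever a set $W_i$ has been defined, add to the queue every pair $(k,\tau)$ such that $1\le k\le\min\{i+1,d\}$ and $\tau$ is a labeling of $W_i$ consistent with $K^k$. There are finitely many such pairs, and at least one.

At step $j\ge1$, remove the first pair $(k_j,\tau)$ from the queue. Note that $k_j\le j$. Extend $\tau$ to a labeling $\sigma_j$ of $W_{j-1}$ consistent with $K^{k_j}$. Choose a set $B_j$ of $k_j$ points shattered by $(K^{k_j})_{\sigma_j}$, and put $W_j=W_{j-1}\cup B_j$. The set $B_j$ is disjoint from $W_{j-1}$, where $\sigma_j$ fixes all labels. Every pair added to the queue is removed at some later step.

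Let $n_j=2^{j^2+1}$. Give mass $1/n_j$ to each point of $B_j$, and give the remaining mass to $x_0$. This defines $\cD_\cX$, since $\sum_jk_j/n_j\le\frac12\sum_jj2^{-j}=1$. Let $\delta_i$ be the mass outside $W_i$. As $j^2-i^2\ge j$ for $j>i$,
\begin{equation}\label{eq:tail}
  n_i\delta_i\le\sum_{j>i}j2^{-j}\longrightarrow0.
\end{equation}
For a labeling $f$ of $\bigcup_iW_i$, let $\cD_f$ be the law of $(X,f(X))$ with $X\sim\cD_\cX$.

\emph{One scale.} Fix a learner $A$ and $i\ge1$, and draw $n_i$ independent points from $\cD_\cX$. For $x\in B_i$, let $G_x$ be the event that they all lie in $W_i\setminus\{x\}$. For a labeling $\tau$ of $W_i$, let $S^\tau$ be these points labeled by $\tau$, which is defined on $G_x$. Put
\[
  \ell_i(\tau)=\sum_{x\in B_i}\E\bigl[\one(G_x)\,|A(S^\tau,x)-\tau(x)|\bigr].
\]
Each point of $B_i$ has mass $1/n_i$, so every $f$ extending $\tau$ satisfies
\begin{equation}\label{eq:one-scale}
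  n_i\cdot\err_{n_i}(A,\cD_f)\ge\ell_i(\tau).
\end{equation}
Average $\ell_i$ over the $2^{k_i}$ extensions of $\sigma_i$ to $W_i$. Two extensions that differ only at $x$ give the same sample on $G_x$, and their losses at $x$ sum to $1$. Hence some extension $\tau_i$ has
\begin{equation}\label{eq:average}
  \ell_i(\tau_i)\ge\frac{k_i}2\Bigl(1-\frac1{n_i}-\delta_i\Bigr)^{n_i}.
\end{equation}
By the choice of $B_i$, the labeling $\tau_i$ is consistent with $K^{k_i}$.

\emph{Infinitely many scales.} Fix $k$, and choose a step $i_1$ with $k_{i_1}=k$. The pair $(k,\tau_{i_1})$ enters the queue and is removed at some step $i_2>i_1$. Then $k_{i_2}=k$, and $\tau_{i_2}$ extends $\tau_{i_1}$. Repeating this gives $\tau_{i_1}\subset\tau_{i_2}\subset\cdots$. Let $f$ be the union. Its finite restrictions are consistent with $\cH$, so $\cD_f$ is realizable. By \eqref{eq:tail}, \eqref{eq:one-scale} and \eqref{eq:average},
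\[
  \limsup_{n\to\infty}\,n\cdot\err_n(A,\cD_f)\ge\frac k{2e}.\qedhere
\]
\end{proof}

\section{Proof of the Exact Characterization}\label{sec:exact}

We use repeatedly that $p\mapsto|p-y|$ is affine on $[0,1]$ for $y\in\{0,1\}$. In particular, replacing a random prediction by its mean preserves the expected loss.

\subsection{Upper Bound}

\begin{claim}\label{clm:minimax}
Let $M$ be a nonempty set of intensities.
\begin{enumerate}
\item $\val(M)$ is the supremum of the values of the finite nonempty subsets of $M$. If it is finite, some predictor attains it.
\item If $M$ is finite, there is a probability distribution $\pi$ on $M$ such that $\E_{\mu\sim\pi}R(a,\mu)\ge\val(M)$ for every predictor $a$.
\end{enumerate}
\end{claim}

\begin{proof}
The predictors form a compact convex set in the product topology. Each $R(\cdot,\mu)$ is a uniformly convergent series of continuous affine functions, so it is continuous and affine.

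Let $v$ be the supremum in Item 1. Clearly $v\le\val(M)$. If $v<\infty$, the closed sets $\{a:R(a,\mu)\le v+\varepsilon\}$, for $\mu\in M$ and $\varepsilon>0$, have the finite intersection property. A predictor in their intersection has risk at most $v$ on all of $M$.

For Item 2, the convex set of risk vectors $(R(a,\mu))_{\mu\in M}$ is disjoint from the open convex set $\{w\in\R^M:\max_\mu w_\mu<\val(M)\}$. A separating hyperplane has nonnegative coefficients, and normalizing them gives $\pi$.
\end{proof}

\begin{claim}\label{clm:grow}
Suppose $K\subseteq\overline\cH$ is nonempty and all its version spaces have value greater than $r$. Then $\cH$ shatters an infinite $r$-Poisson tree.
\end{claim}

\begin{proof}
Build the tree from the root, keeping each $\sigma_u$ consistent with $K$. By Claim~\ref{clm:minimax}, there is a finite set $M_u$ of value at least $r$ whose members have supports consistent with $K_{\sigma_u}$. The invariant then holds at every child of $u$.
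\end{proof}

\begin{lemma}\label{lem:transfer}
Fix a layering of $\cH$ and a learner $A_\xi$ for each layer. Define $A(S,x)=A_{\rho(S)}(S,x)$, predicting $0$ if $S$ is inconsistent with $\cH$. For every discrete $\cD$ realizable by $\cH$, there are an index $\xi$ and constants $C,c>0$ such that $\cD$ is realizable by $F_\xi$ and
\[
  \err_n(A,\cD)\le\err_n(A_\xi,\cD)+Ce^{-cn}\quad\text{for all }n.
\]
\end{lemma}

\begin{proof}
Among the finite nonempty subsets of $\supp\cD$, choose $\sigma^*$ minimizing $\xi=\rho(\sigma^*)$. By monotonicity, $\rho(\sigma)=\xi$ for every finite $\sigma$ with $\sigma^*\subseteq\sigma\subseteq\supp\cD$. All these sets are consistent with $F_\xi$, so $\cD$ is realizable by $F_\xi$.

The learners $A$ and $A_\xi$ agree on every sample from $\cD$ that contains $\sigma^*$. If $c>0$ is the least mass of an element of $\sigma^*$, the sample fails to contain $\sigma^*$ with probability at most $|\sigma^*|e^{-cn}$.
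\end{proof}

\begin{claim}\label{clm:depoisson}
If $\val(V)\le r'$ and $0<r'<r$, there are a learner and a constant $c>0$ such that $\err_n\le r/n+e^{-cn}$ for all $n$ and every discrete $\cD$ realizable by $V$.
\end{claim}

\begin{proof}
Let $a$ attain $\val(V)$, and let $m=nr'/r$. The learner draws a Poisson variable $J$ of mean $m$. If $J\le n$, it applies $a$ to the multiset of the first $J$ examples. Otherwise it predicts $0$. By the Chernoff bound, $\Pr[J>n]\le e^{-cn}$ for some $c>0$ depending only on $r'/r$.

Extend the sample to an infinite independent sequence, and let $N$ be the multiset of its first $J$ terms. Given $\delta>0$, choose a finite $\sigma\subseteq\supp\cD$ of mass at least $1-\delta$. Let $\mu$ be the restriction of $m\cD$ to $\sigma$. The restriction of $N$ to $\sigma$ has law $\Poi(\mu)$, and it differs from $N$ with probability at most $m\delta$. The test example lies outside $\sigma$ with probability at most $\delta$. Therefore
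\[
  \err_n\le\frac{R(a,\mu)}m+(m+1)\delta+e^{-cn}.
\]
Since $\sigma$ is consistent with $V$, we have $R(a,\mu)/m\le r'/m=r/n$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, Items 1 and 2]
For Item 1, choose $r'$ with $\PL(\cH)<r'<r$. Apply Lemma~\ref{lem:dichotomy} to the property $\val\le r'$. Claim~\ref{clm:grow} rules out alternative (a), so there is a layering whose layers have value at most $r'$. Apply Lemma~\ref{lem:transfer} with the learners of Claim~\ref{clm:depoisson}.

For Item 2, Lemma~\ref{lem:vcl-structure} gives layers of VC dimension at most $d$. For each layer, use the learner of Claim~\ref{clm:loo}, where $F(\bx)$ is the set of labelings of $\bx$ by that layer. Lemma~\ref{lem:transfer} again gives the bound.
\end{proof}

\subsection{Lower Bound}

We need the inequality $\TV(\Bin(n,p),\Poi(np))\le np^2$ of \citet{LeCam60}, where $\TV$ is total variation distance. It lets us insert a Poisson game into any discrete distribution by a small perturbation.

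\begin{lemma}\label{lem:insert}
Let $M$ be a finite nonempty set of intensities of total mass at most $L$. Let $Q$ be a discrete distribution on $\cZ$, and let $n\ge L$ be a positive integer. For $\mu\in M$, put
\[
  Q_\mu=\Bigl(1-\frac{|\mu|}n\Bigr)Q+\frac\mu n.
\]
For every learner $A$, some $\mu\in M$ satisfies $n\cdot\err_n(A,Q_\mu)\ge\val(M)-L^3/n$.
\end{lemma}

\begin{proof}
Define a predictor $a$ as follows. Given $N$ with $|N|\le n$, add $n-|N|$ independent draws from $Q$, and order the result uniformly at random to obtain $S$. Set $a(N,x)=\E A(S,x)$. If $|N|>n$, set $a(N,x)=0$. Choose $\mu\in M$ with $R(a,\mu)\ge\val(M)$. If $\mu=0$, then $\val(M)=0$ and there is nothing to prove.

Let $N'$ consist of a $\Bin(n,|\mu|/n)$ number of independent draws from $\mu/|\mu|$. Padding and ordering $N'$ as above produces a sample with law exactly $Q_\mu^n$. Since $nQ_\mu\ge\mu$,
\[
  n\cdot\err_n(A,Q_\mu)\ge\E\sum_{(x,y)\in\supp\mu}\mu(x,y)\,|a(N',x)-y|.
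\]
The sum lies in $[0,L]$. By Le Cam's inequality, the law of $N'$ is within $L^2/n$ of $\Poi(\mu)$ in total variation. So the right side is at least $R(a,\mu)-L^3/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, Item 3]
Assume $r>0$, and fix $A$. The set at the root contains a nonzero intensity $\mu_0$. Let $Q_0=\mu_0/|\mu_0|$ and $n_0=1$.

At step $k\ge1$, let $M$ be the set at the node $(\mu_0,\dots,\mu_{k-1})$, and let $L=\max_{\mu\in M}|\mu|$. Choose $n_k>n_{k-1}$ so large that
\[
  \frac{L^3}{n_k}\le\frac1k
  \qquad\text{and}\qquad
  \frac L{n_k}\le\frac{2^{-k}}{(n_{k-1}+1)^2}.
\]
Lemma~\ref{lem:insert}, applied to $Q_{k-1}$ and $n_k$, gives $\mu_k\in M$ and a distribution $Q_k$ with
\[
  n_k\cdot\err_{n_k}(A,Q_k)\ge r-\frac1k,
  \qquad
  \TV(Q_k,Q_{k-1})\le\frac{2^{-k}}{(n_{k-1}+1)^2}.
\]
Hence $Q_k$ converges in total variation to a distribution $\cD$, and $\TV(\cD,Q_k)\le2^{-k}(n_k+1)^{-2}$.

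The limit $\cD$ is concentrated on $\bigcup_k\supp\mu_k$. Every finite subset of this union is consistent with $\cH$, so $\cD$ is discrete and realizable. Changing a distribution by $\delta$ in total variation changes $\err_n$ by at most $(n+1)\delta$. Consequently,
\[
  n_k\cdot\err_{n_k}(A,\cD)\ge r-\frac1k-2^{-k},
\]
which proves Item 3. Items 1 and 3 together give $\kappa_{\rm disc}(\cH)=\PL(\cH)$.
\end{proof}

\section{Results for Half-Spaces and Other Classes}\label{sec:examples}

\subsection{Thresholds and Grids}

Let $\Theta$ be the class of functions $x\mapsto\one(x\le t)$ on $\N$, for integers $t\ge0$. Let $\Theta_m$ be its restriction to $[m]$.

\begin{lemma}\label{lem:thresholds}
$\sup_m\val(\Theta_m)\ge1$.
\end{lemma}

\begin{proof}
By Claim~\ref{clm:minimax}, it suffices to show that $\val(\Theta)\ge1$. Fix a predictor $a$, and parameters $\lambda>0$, $0<\varepsilon<1/2$ and $s\in\N$.

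For points $x_1<\dots<x_k$ and $i\in[k]$, let
\[
  N_i=\{(x_j,1):j<i\}\cup\{(x_j,0):j>i\}.
\]
Color the set $\{x_1,\dots,x_k\}$ by the vector $\bigl(\lfloor a(N_i,x_i)/\varepsilon\rfloor\bigr)_{i\in[k]}$. Apply the infinite Ramsey theorem for $k=1,\dots,s$ in turn. This gives an infinite set $W\subseteq\N$ and numbers $b_{k,i}$ such that
\[
  |a(N_i,x_i)-b_{k,i}|\le\varepsilon
  \quad\text{for all }i\le k\le s\text{ and all }x_1<\dots<x_k\text{ in }W.
\]

Take $W'\subseteq W$ of size $m$. For $t\in W'$, let $\mu_t$ put mass $\lambda/m$ on $(x,\one(x\le t))$ for each $x\in W'$. The average of $R(a,\mu_t)$ over $t$ is $\lambda$ times the expected loss in the following experiment. Draw a Poisson variable $J$ of mean $\lambda$. Then draw the threshold $t$, a test point, and $J$ training points independently and uniformly from $W'$.

Condition on $J=k-1<s$, and on the $k+1$ draws being distinct. Their relative order is uniform. Let $x_1<\dots<x_k$ be the training and test points, let $x_i$ be the test point, and let $p$ be the number of these points below $t$. Then $(i,p)$ is uniform on $[k]\times\{0,\dots,k\}$. When $p=i-1$ or $p=i$, the training multiset is $N_i$, and the test label is $0$ or $1$, respectively. The conditional expected loss is thus at least
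\[
  \frac1{k(k+1)}\sum_{i=1}^k\bigl[(b_{k,i}-\varepsilon)+(1-b_{k,i}-\varepsilon)\bigr]=\frac{1-2\varepsilon}{k+1}.
\]
For fixed $k$, the draws are distinct with probability tending to $1$ as $m\to\infty$. So the supremum of the risks of $a$ on $\Theta$ is at least
\[
  (1-2\varepsilon)\,\lambda\,\E\frac{\one(J<s)}{J+2}.
\]
Let $s\to\infty$ and $\varepsilon\to0$. By Jensen's inequality the limit is at least $\lambda/(\lambda+2)$. Finally, let $\lambda\to\infty$.
\end{proof}

\begin{definition}
A class $V$ \emph{contains a $(d,m)$-grid} if there are points $x_{i,j}$, for $i\in[d]$ and $j\in[m]$, with the following property. For every $t\in\{0,\dots,m\}^d$, some $h\in V$ has $h(x_{i,j})=\one(j\le t_i)$ for all $i,j$.
\end{definition}

\begin{lemma}\label{lem:grid}
If $V$ contains a $(d,m)$-grid for every $m$, then $\val(V)\ge d$.
\end{lemma}

\begin{proof}
Fix a $(d,m)$-grid; its points are necessarily distinct. Let $M$ be a finite nonempty set of intensities with supports consistent with $\Theta_m$, and let $\pi$ be as in Claim~\ref{clm:minimax}. Draw $\mu^1,\dots,\mu^d$ independently from $\pi$. Copy $\mu^i$ onto row $i$ of the grid, and let $\mu$ be the sum. Its support is consistent with $V$.

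Write $N\sim\Poi(\mu)$ as $(N^1,\dots,N^d)$, according to rows. The pairs $(\mu^i,N^i)$ are independent. For any predictor $a$, averaging $a(N,x_{i,j})$ over the multisets of the other rows defines a predictor for $\Theta_m$ with input $(N^i,j)$. So row $i$ contributes at least $\val(M)$ to $\E R(a,\mu)$. Hence $\val(V)\ge d\val(M)$. Take the supremum over $M$ and $m$, and use Lemma~\ref{lem:thresholds}.
\end{proof}

\begin{lemma}\label{lem:independent}
Suppose there are points $x_i(s)\in\cX$, for $i\in[d]$ and $s\in(0,1)$, such that for every $\theta\in(0,1)^d$ some $h_\theta\in\cH$ has $h_\theta(x_i(s))=\one(s\le\theta_i)$ for all $i,s$. Then $\kappa(\cH)\ge\PL(\cH)\ge d$.
\end{lemma}

\begin{proof}
Let $K$ be the restriction of $\{h_\theta\}$ to the points $x_i(s)$. If a finite labeled set of these points agrees with $h_\theta$, then it agrees with $h_{\theta'}$ for all $\theta'$ in a small box $\prod_i(\theta_i,\theta_i+\delta)$. Choosing $m$ values of $s$ in each side of this box gives a $(d,m)$-grid. By Lemma~\ref{lem:grid}, every version space of $K$ has value at least $d$.

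By Claim~\ref{clm:grow}, $K$ shatters an infinite $r$-Poisson tree for each $r<d$, and $\cH$ shatters the same tree. Theorem~\ref{thm:exact} gives $\kappa(\cH)\ge\kappa_{\rm disc}(\cH)=\PL(\cH)\ge d$.
\end{proof}

\subsection{Geometric Classes}

\begin{proof}[Proof of Theorem~\ref{thm:examples}, Items 1 and 2]
For half-spaces, choose affinely independent $z_1,\dots,z_d\in\R^{d-1}$ and put $x_i(s)=(z_i,s)$. Given $\theta$, let $\phi$ be the affine function with $\phi(z_i)=\theta_i$. The half-space $\{(z,s):s\le\phi(z)\}$ serves as $h_\theta$ in Lemma~\ref{lem:independent}. Thus $\kappa\ge d$.

By Theorem~\ref{thm:constants}, it remains to show $\VCL\le d$. Suppose an infinite $(d+1)$-VCL tree is shattered. At the all-zero child of the root, there are points $x_1,\dots,x_{d+1}$ shattered by half-spaces that all miss one fixed point. Translate that point to the origin. These half-spaces then have the form $\{x:\langle w,x\rangle\ge1\}$.

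Choose $c\ne0$ with $\sum_jc_jx_j=0$ and $\sum_jc_j\ge0$. Take such a half-space that contains $x_j$ exactly when $c_j>0$. In the identity
\[
  \sum_jc_j\bigl(\langle w,x_j\rangle-1\bigr)=-\sum_jc_j,
\]
every term on the left is nonnegative, and the right side is nonpositive. So every term vanishes and $\sum_jc_j=0$. But then some $c_j$ is negative, and its term is strictly positive. This is a contradiction.

For boxes, apply Lemma~\ref{lem:independent} to the $2d$ curves $s\mapsto\pm s\mathbf e_i$, where $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. For unions of intervals, use the $2d$ curves $s\mapsto2i\pm s$. In each case one face or endpoint controls the threshold on each curve, so $\kappa\ge2d$. Both classes have VC dimension $2d$, so $\kappa\le\VCL\le2d$.
\end{proof}

\subsection{Classes with an Infinite Littlestone Tree}

We use a theorem of Shelah and Hodges, in the form given by \citet[Theorem~3]{ALMM19}: a class that shatters Littlestone trees of every finite depth contains arbitrarily many thresholds. In our terms, it contains a $(1,m)$-grid for every $m$.

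\begin{proof}[Proof of Theorem~\ref{thm:examples}, Item 3]
Lemma~\ref{lem:vcl-structure} gives a nonempty $K\subseteq\overline\cH$ each of whose version spaces shatters a point. By recursion, each version space of $K$ shatters an infinite Littlestone tree. It therefore contains a $(1,m)$-grid for every $m$, and has value at least $1$ by Lemma~\ref{lem:grid}. Claim~\ref{clm:grow} gives $\PL(\cH)\ge1$, and Theorem~\ref{thm:exact} gives $\kappa(\cH)\ge\PL(\cH)$.
\end{proof}

\subsection{The Class of Branches}

Let $\Sigma=\{0,1\}^d$ and $\cX=\Sigma^*\times[d]$. We say that the point $(u,j)$ lies at \emph{node} $u$ and has \emph{depth} $|u|$. For $\by=(\by_1,\by_2,\dots)\in\Sigma^\N$, define
\[
  h_\by(u,j)=
  \begin{cases}
    \text{the $j$-th bit of }\by_{|u|+1}&\text{if $u$ is a prefix of }\by,\\
    0&\text{otherwise.}
  \end{cases}
\]
Let $\cT_d=\{h_\by:\by\in\Sigma^\N\}$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}, Item 4]
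The class shatters the $d$-VCL tree $\bx_u=((u,1),\dots,(u,d))$. It shatters no two points at different nodes. Indeed, points at incomparable nodes are never both positive, and a positive label at a node determines the labels at its proper prefixes. So $\VC(\cT_d)=\VCL(\cT_d)=d$.

The domain is countable, so $\kappa(\cT_d)=\PL(\cT_d)\le\val(\cT_d)$. We bound this value. For a multiset $N$ consistent with $\cT_d$, the nodes carrying positive examples form a chain. Let $U(N)$ be the deepest of them, left undefined if there are none. At $x=(v,j)$, the predictor uses the first applicable rule:
\begin{enumerate}
\item If $x$ occurs in $N$, repeat its label.
\item If $v$ is a proper prefix of $U(N)$, output the label that $U(N)$ determines.
\item If $v=U(N)$, output $1/2$.
\item Output $0$.
\end{enumerate}
On inconsistent multisets it outputs $0$. Fix an intensity $\mu$ whose support agrees with some $h_\by$. Rules 1 and 2 incur no loss.

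Let $s_k$ be the $\mu$-mass of positive examples of depth at least $k$. If Rule 4 errs at a point of depth $k$, that point is positive and $N$ has no positive example of depth at least $k$. The contribution of Rule 4 to the risk is therefore at most
\[
  \sum_{k\ge0}(s_k-s_{k+1})e^{-s_k}\le\sum_{k\ge0}\int_{s_{k+1}}^{s_k}e^{-s}\,ds\le1.
\]

For Rule 3, let $z\in\supp\mu$ lie at node $v$, and let $N^{-z}$ be $N$ with all copies of $z$ deleted. It is independent of $N(z)$. Since $z$ lies at $v$, the event $U(N^{-z})=v$ implies $U(N)=v$. Hence
\[
  \Pr[N(z)=0,\ U(N)=v]=e^{-\mu(z)}\Pr[U(N^{-z})=v]\le e^{-\mu(z)}\Pr[U(N)=v].
\]
As $\mu(z)e^{-\mu(z)}\le1/e$, the contribution of $z$ through Rule 3 is at most $\frac1{2e}\Pr[U(N)=v]$. Each node carries at most $d$ elements of $\supp\mu$, and the events $U(N)=v$ are disjoint. So Rule 3 contributes at most $d/(2e)$ in total, and $\val(\cT_d)\le\frac d{2e}+1$.
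\end{proof}

\section{Directions for Future Work}

The main remaining question is whether $\kappa=\PL$ for every measurable class on an uncountable domain. Our layers and optimal predictors come from transfinite recursion and compactness, so they need not be measurable. The identity does hold whenever $\PL=\VCL$, as it does for the geometric classes above.

Corollary~\ref{cor:optimal} does not decide the endpoints. We do not know whether Theorem~\ref{thm:prior} holds with $\alpha$ exactly $1/(2e)$. It holds with $\beta=1$ for discrete distributions, while our general bound has an extra term of order $(\log n)^2/n^2$.

Finally, among classes of VCL dimension $d\ge1$, the largest value of $\kappa$ is $d$, and the infimum lies between $\max\{1,\frac d{2e}\}$ and $\frac d{2e}+1$. Its exact value is open for every $d\ge2$.

\end{document}
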